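# Matrix Completion with Two Similarity Graphs and Many Clusters: Exact Sample Complexity and a Joint User–Item Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Suh, Suh and Tan bounded the number of sampled ratings needed to complete a block-constant $n\times m$ matrix when a social graph and an item similarity graph are observed. Their analysis fixes the numbers $k_1,k_2$ of user and item clusters and leaves a constant-factor gap. We treat all $k_1=o(n)$ and $k_2=o(m)$, with a worst-case table of nominal ratings. Under mild regularity conditions, we determine the sample complexity, constant included, whenever $k_1k_2\le\min(m,n)^{1+o(1)}$ or the rows and columns of the table are not polynomially close. It is the largest of a user term, an item term and a table term. Outside this range there is a fourth obstruction, in which the costs of users and items add. We prove an upper bound containing this joint term and show that its constant cannot be lowered for all rating distributions. When the graphs are spectrally informative, a polynomial-time algorithm succeeds without the joint term.

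## I. Introduction

A recommender system often knows which users are friends and which items resemble each other. Zhang, Suh, Suh and Tan [1] asked how many ratings this knowledge saves. In their model, a $k_1\times k_2$ table assigns a nominal rating to each pair of a user cluster and an item cluster, and both graphs are stochastic block models (SBMs). Their main theorem says that the algorithm MC2G recovers the clusters and the matrix if the expected number of samples satisfies

$$mnp\ge\max\left\{\frac{(1+\epsilon-I_1/k_1)\,n\log n}{d_{\mathcal U}/k_2},\ \frac{(1+\epsilon-I_2/k_2)\,m\log m}{d_{\mathcal I}/k_1}\right\}.\tag{1}$$

Here $I_1,I_2$ measure the graphs, and $d_{\mathcal U},d_{\mathcal I}$ are the minimum distances between rows and between columns of the table. Their converse has $(1-\epsilon)/2$ in place of $1+\epsilon$. Both proofs treat $k_1,k_2$ as constants.

Several things change when clusters are numerous. The table becomes expensive to learn. Each user has many wrong clusters to choose from. The graphs may also be too weak to give any initial clustering, so the same ratings must locate the users, locate the items and reveal the table.

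### A. Main contributions

1. We prove an achievability bound for all $k_1=o(n)$, $k_2=o(m)$ and every table with given minimum distances (Theorem 1). The graphs may be arbitrarily weak.

2. We prove a strong converse (Theorem 3). The two bounds match in a wide range, where the threshold is (1) with a third term for the table (Corollary 1).

3. We show that this three-term formula can fail once $k_1k_2$ exceeds $n=m$ by any power (Theorem 4). The cause is the joint term of Theorem 1.

4. We give a polynomial-time algorithm that attains the three-term bound for every table under a spectral condition on the graphs (Theorem 2). The condition allows polynomially many clusters.

### B. Related works

The closest work is [1], together with its two-cluster predecessor [2]. Thresholds with side information on users alone appear in [3]–[6]. For fixed $k_1,k_2$ and $m\asymp n$, the model is closely related to the labeled SBM, whose threshold is in [7].

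Growing numbers of row and column clusters have been studied without graphs. Aditya, Dabeer and Dey [8] found the threshold for i.i.d. tables at a fixed sampling rate, and our table term is its sparse analogue. Xu et al. [9] allowed vanishing sampling rates, with polynomially separated bounds. Related estimation and recovery rates are known up to constants or logarithms [10]–[12].

Several ingredients are borrowed. The staged design with information splitting follows [1], and refinement by balanced assignment appears in [13]. Screening partitions by edge counts is in the spirit of [14]. Counting cycles and swaps is standard in database alignment [15], and restricting a converse to a small set of nodes follows [16]. Our main new step separates the user and item labelings by König's edge-coloring theorem, and then sums over each with a permanent inequality of Marcus and Newman [17].

### C. Outline

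Section II gives the model, Section III the estimators, and Section IV the results. Sections V–VII contain the proofs. Four lemmas are proved in the appendices.

## II. Problem statement

We use the symmetric setting of [1]. The $n$ users form $k_1\ge2$ clusters $\mathcal U_a$ of size $s_1=n/k_1$. The $m$ items form $k_2\ge2$ clusters $\mathcal I_b$ of size $s_2=m/k_2$. The label functions are $\sigma$ and $\tau$, and a labeling with equal class sizes is called *balanced*. A *table* $\mathbf z\in\mathcal Z^{k_1\times k_2}$ defines the nominal matrix $\mathsf N_{ij}=z_{\sigma(i)\tau(j)}$.

A nominal rating $z$ produces a personalized rating with law $Q_z$ on the finite alphabet $\mathcal Z$. These laws are fixed and positive, and $z$ is the unique mode of $Q_z$. All other parameters may depend on $n$. Throughout, $s_1,s_2\to\infty$.

Put $H^2(z,z')=1-\sum_v\sqrt{Q_z(v)Q_{z'}(v)}$ and

$$h=\min_{z\ne z'}H^2(z,z'),\qquad h^*=\min_{z\ne z'}\max_{t\in[0,1]}\Big(1-\sum_vQ_z(v)^{1-t}Q_{z'}(v)^t\Big).$$

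Concavity in $t$ gives $h\le h^*\le2h$. For $\delta_1,\delta_2>0$, let $\mathcal T$ be the set of tables such that, for all $a\ne a'$ and $b\ne b'$ respectively,

$$\sum_bH^2(z_{ab},z_{a'b})\ge\delta_1k_2,\qquad \sum_aH^2(z_{ab},z_{ab'})\ge\delta_2k_1.$$

Thus $\delta_1,\delta_2$ play the roles of $d_{\mathcal U}/k_2$ and $d_{\mathcal I}/k_1$.

### A. Observations

There are three independent observations.

1. A matrix $\mathsf U$ whose entries are independently drawn from $Q_{\mathsf N_{ij}}$ with probability $p$, and erased otherwise.
2. A social graph with independent edges, of probability $\alpha_1$ within clusters and $\beta_1$ between them.
3. An item graph of the same kind, with parameters $\alpha_2,\beta_2$.

We assume $0<\beta_d\le\alpha_d\le1/2$ for $d=1,2$. Define

$$\ell(\alpha,\beta)=-2\log\Big(\sqrt{\alpha\beta}+\sqrt{(1-\alpha)(1-\beta)}\Big),\qquad \lambda(\alpha,\beta)=\log\frac{\alpha(1-\beta)}{\beta(1-\alpha)},$$

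$$J_d=s_d\,\ell(\alpha_d,\beta_d),\qquad D_1=pm\delta_1,\qquad D_2=pn\delta_2,\qquad E_d=J_d+D_d.$$

The quantity $I_1=n(\sqrt{\alpha_1}-\sqrt{\beta_1})^2/\log n$ in (1) satisfies $J_1\ge(I_1/k_1)\log n$, with asymptotic equality when $\alpha_1\to0$.

### B. Objective

The learner must output $\mathsf N$. This also determines both partitions, because tables in $\mathcal T$ have distinct rows and distinct columns. We write $P_{\rm err}$ for the largest error probability over balanced $\sigma,\tau$ and $\mathbf z\in\mathcal T$.

## III. Two estimators

Fix $\epsilon\in(0,1)$ and let $\kappa=(\epsilon/60)^2$. Constructions stated for users apply to items in the same way.

### A. Screened maximum likelihood

Let $A$ be the adjacency matrix of the social graph, and let $\tilde\beta_1=\max(\beta_1,\kappa\alpha_1)$. For a set $S$ of users, put

$$X_1(S)=\lambda(\alpha_1,\tilde\beta_1)\sum_{\{i,i'\}\subseteq S}(A_{ii'}-\alpha_1).$$

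Let $\zeta_1=\min(s_1,\log n)^{-1/4}$ and $\rho_1=\zeta_1s_1E_1$. A balanced labeling is *admissible* if each of its clusters has $X_1\ge-\rho_1$. The *screened estimator* maximizes

$$\sum_aX_1(\mathcal U'_a)+\sum_bX_2(\mathcal I'_b)+\sum_{(i,j)\text{ observed}}\log Q_{z'_{\sigma'(i)\tau'(j)}}(\mathsf U_{ij})\tag{2}$$

over admissible $\sigma',\tau'$ and $\mathbf z'\in\mathcal T$. It uses the model parameters.

### B. A polynomial-time algorithm

The inputs are the data, $k_1,k_2,Q,\epsilon$, and a splitting rate $\varrho$.

*Information splitting.* Put each pair of users independently in part a with probability $\varrho$, and in part b otherwise. Let $A^{\rm a}$ be the adjacency matrix of the edges in part a.

*Stage 1 (Approximate recovery of every cluster).* Let $\widehat\Pi$ project onto the eigenvectors of the $k_1$ largest eigenvalues of $A^{\rm a}$. Let $\operatorname{top}(x)$ be the set of the $s_1$ largest coordinates of $x$. Starting with $f=0$, and given sets $S_1,\dots,S_f$, repeat the following steps.

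1. Find a balanced partition $R_1,\dots,R_{k_1}$ maximizing $\min_{a\le f}|R_a\cap S_a|$. If $f=k_1$, output it as $\{\mathcal U_a^{(0)}\}$.
2. Let $\Pi^\sharp$ be a best rank-$(k_1-f)$ approximation of $\widehat\Pi-s_1^{-1}\sum_{a\le f}\mathbf 1_{R_a}\mathbf 1_{R_a}^\top$.
3. For each user $i$, form $S=\operatorname{top}(\Pi^\sharp e_i)$ and $S^+=\operatorname{top}(\widehat\Pi\mathbf 1_S)$. Take as $S_{f+1}$ any $S^+$ with $\mathbf 1_S^\top\widehat\Pi\mathbf 1_S\ge0.8s_1$ and $|S^+\cap S_a|<s_1/2$ for all $a\le f$. Fail if there is none.

*Stage 2 (Estimation).* Divide the edge densities of $A^{\rm a}$ within and between the sets $\mathcal U^{(0)}_a$ by $\varrho$, obtaining $\bar\alpha$ and $\bar\beta$. Put $\hat\alpha=\min(\bar\alpha,1/2)$ and $\hat\beta=\max(\bar\beta,\kappa\hat\alpha)$. Let $\hat z_{ab}$ be the most likely symbol for the ratings in $\mathcal U^{(0)}_a\times\mathcal I^{(0)}_b$.

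*Stages 3 and 4 (Balanced assignment).* Let $\tau^{(0)}$ be the item labeling from Stage 1, and put

$$L_i(a)=\lambda(\hat\alpha,\hat\beta)\sum_{\substack{i'\in\mathcal U_a^{(0)}\\ \{i,i'\}\text{ in part b}}}(A_{ii'}-\hat\alpha)+\sum_{j:\,(i,j)\text{ observed}}\log Q_{\hat z_{a\tau^{(0)}(j)}}(\mathsf U_{ij}).$$

Choose a balanced $\hat\sigma$ maximizing $\sum_iL_i(\hat\sigma(i))$. Obtain $\hat\tau$ likewise, and output $\widehat{\mathsf N}_{ij}=\hat z_{\hat\sigma(i)\hat\tau(j)}$.

### C. Computational complexity

Step 1 of Stage 1 reduces to maximum flow, and Stages 3 and 4 are transportation problems. Apart from these, the main work is $O(k_1+k_2)$ eigendecompositions. The running time is polynomial, though not quasilinear as for MC2G. The screened estimator uses exhaustive search.

## IV. Theoretical guarantees and information-theoretic lower bounds

Define the three-term bound

$$T(\epsilon)=\max\left\{\frac{n[(1+\epsilon)\log n-J_1]_+}{\delta_1},\ \frac{m[(1+\epsilon)\log m-J_2]_+}{\delta_2},\ \frac{(1+\epsilon)k_1k_2\log(k_1k_2)}{h^*}\right\}$$

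and the joint term

$$T_{\rm joint}(\epsilon)=(1+\epsilon)\left(\frac{n[(1+\epsilon)\log k_1-J_1]_+}{\delta_1}+\frac{m[(1+\epsilon)\log k_2-J_2]_+}{\delta_2}+\frac{k_1k_2\log W}{h}\right),$$

where

$$W=\max\left\{1,\ \min\left\{\frac{k_1k_2}{\min(m,n)},\ \frac1{\min(\delta_1,\delta_2)}\right\}\right\}.$$

### A. Theoretical guarantees

**Theorem 1 (Performance of the screened estimator).** If $mnp\ge\max\{T(\epsilon),T_{\rm joint}(\epsilon)\}$ and $ps_1s_2\to\infty$, then the screened estimator has $P_{\rm err}\to0$.

The condition $ps_1s_2\to\infty$ says that each cell of the table receives a growing number of samples. It is automatic when $k_1k_2\to\infty$.

For the algorithm, put

$$\mathrm{SNR}_1=\frac{s_1^2(\alpha_1-\beta_1)^2}{s_1\alpha_1+n\beta_1+\log n},$$

and define $\mathrm{SNR}_2$ likewise.

**Theorem 2 (Performance of the algorithm).** Suppose $\mathrm{SNR}_d\to\infty$ for $d=1,2$, and choose $\varrho\to0$ with $\varrho^2\mathrm{SNR}_d\to\infty$. If $mnp\ge T(\epsilon)$ and $ps_1s_2\to\infty$, then the algorithm of Section III-B has $P_{\rm err}\to0$.

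For example, take $\alpha_1=\log n/(2s_1)$ and $\beta_1=\log n/n$, with $k_1\to\infty$ and $k_1=o(n/\log n)$. Then $\mathrm{SNR}_1\to\infty$, although $J_1$ is only $(\frac12+o(1))\log n$.

### B. Information-theoretic lower bounds

For a law $\mu$ on $\mathcal Z$, let $\delta(\mu)=\sum_{z,z'}\mu(z)\mu(z')H^2(z,z')$. We use the conditions

$$\limsup\max(\delta_1,\delta_2)<\max_\mu\delta(\mu),\qquad \delta_1k_2=\omega(\log k_1),\qquad \delta_2k_1=\omega(\log k_2),\tag{3}$$

$$\delta_1m=\omega(\log n),\qquad\delta_2n=\omega(\log m),\qquad s_1s_2=\omega(\log(k_1k_2)).\tag{4}$$

Condition (3) ensures that $\mathcal T$ contains suitable random tables. Condition (4) places $T(0)$ at a vanishing sampling rate.

**Theorem 3 (Impossibility result).** Assume (3) and (4). If $mnp<T(-\epsilon)$, then every estimator has $P_{\rm err}\to1$.

**Corollary 1 (Exact sample complexity).** Assume (3), (4) and $\log W=o(\log(k_1k_2))$. The last condition holds if

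$$k_1k_2\le\min(m,n)^{1+o(1)}\qquad\text{or}\qquad\min(\delta_1,\delta_2)\ge(k_1k_2)^{-o(1)}.$$

Then $P_{\rm err}\to0$ is achievable when $mnp\ge T(\epsilon)$, and every estimator has $P_{\rm err}\to1$ when $mnp<T(-\epsilon)$.

The next theorem shows that the condition on $W$ cannot be dropped. Let $c_Q=\max_{z\ne z'}2H^2(z,z')/\mathrm{KL}(Q_{z'}\|Q_z)$.

**Theorem 4 (Necessity of the joint term).** Let $m=n$, $k_d=n^{\chi_d+o(1)}$, $J_d=(j_d+o(1))\log n$ and $\alpha_d/\beta_d\to1$. Assume $\chi_1,\chi_2<1$ and $\chi_1+\chi_2>1+\max(j_1,j_2)$. Let $\delta_1=\delta_2=n/(k_1k_2\log n)$. Then

$$\frac{T_{\rm joint}(0)}{T(0)}\to\frac{\chi_1+\chi_2-j_1-j_2}{1-\min(j_1,j_2)}>1.$$

If $mnp\le(1-\epsilon)c_QT_{\rm joint}(0)$, every estimator has $P_{\rm err}\to1$, even when it is given the table. On a three-letter alphabet, $c_Q$ can be arbitrarily close to 1.

**Remark 1.**

1. With $j_1=j_2=0$, Theorem 4 shows that the range $k_1k_2\le n^{1+o(1)}$ in Corollary 1 cannot be enlarged by any power of $n$.
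2. We always have $T_{\rm joint}(\epsilon)\le4(1+\epsilon)T(\epsilon)$. Under (3) and (4), the sample complexity therefore lies between $T(-\epsilon)$ and $4(1+\epsilon)T(\epsilon)$. We do not determine its constant for each individual $Q$ outside the range of Corollary 1.
3. Fixed $k_1,k_2$ do not satisfy (3), but Lemma 7 below still applies if $Q_z(v)$ has one common value for all $v\ne z$. For this symmetric noise, it replaces $(1-\epsilon)/2$ by $1-\epsilon$ in the converse of [1].

## V. Proof of Theorem 1

The hypothesis $mnp\ge T(\epsilon)$ means

$$E_1\ge(1+\epsilon)\log n,\qquad E_2\ge(1+\epsilon)\log m,\qquad ps_1s_2h^*\ge(1+\epsilon)\log(k_1k_2).\tag{5}$$

In particular $ps_1s_2\ge1$, so $nD_1\ge k_1k_2\delta_1$ and $mD_2\ge k_1k_2\delta_2$. The definition of $W$ then gives

$$k_1k_2/W\le\min(nE_1,mE_2).\tag{6}$$

**Lemma 1.** Let $0<\beta\le\alpha\le1/2$, $\ell=\ell(\alpha,\beta)$ and $\lambda=\lambda(\alpha,\beta)$. Put $M_q(x)=\log\mathbb E\,e^{x\lambda(Y-\alpha)}$ for $Y\sim\mathrm{Bern}(q)$.

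1. $M_\beta(\frac12)+M_\alpha(-\frac12)=-\ell$, $M_\beta(\frac12)\le0$ and $M_\beta(1)\le-2\ell$. Also $M_\beta''(x)\le32\ell$ for $x\le3/4$.
2. There is $K=K(\kappa)\ge1$ such that, if $\beta\ge\kappa\alpha$ and $|x|\le1$, then $0\le M_\alpha(x)\le Kx^2\ell$ and $(\alpha-\beta)|M_q(x)-M_{q'}(x)|\le K\ell|q-q'|$.
3. $(1-3\sqrt\kappa)\ell\le\ell(\alpha,\max(\beta,\kappa\alpha))\le\ell$.

*Proof.* See Appendix A. ∎

**Choice of constants.** We divide the information in the ratings among users, items and table. With $c=\epsilon/20=3\sqrt\kappa$, the three shares are

$$\theta_d=c+\frac{[(1+\epsilon)\log k_d-J_d]_+}{D_d}\quad(d=1,2),\qquad\theta_3=c+\frac{\log W}{ps_1s_2h}.$$

Since $mnp\ge T_{\rm joint}(\epsilon)$, their sum is at most $3c+1/(1+\epsilon)\le1-7c$.

Let $\gamma\le c/5$ be a sufficiently small constant, depending on $\epsilon$ and $Q$. Put

$$\eta=\gamma^2,\qquad D_d'=[D_d-4\gamma E_d]_+,\qquad J_d'=(1-c-(K+1)\eta)J_d.$$

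The number $\theta_1D_1+J_1$ is at least $(1+\epsilon)\log k_1$ and at least $cE_1$. Hence, for small $\gamma$,

$$(1-5\gamma)D_1'+J_1'\ge(1+\tfrac\epsilon2)\log n,\qquad(1-\gamma)\big(\theta_1D_1'+(1-c)J_1'\big)\ge\log k_1,\tag{7}$$

and likewise for items.

### A. Patterns of competitors

Consider balanced $\sigma',\tau'$ and $\mathbf z'\in\mathcal T$. Call a true user label $a$ *matched* if some cluster of $\sigma'$ contains at least $(1-\eta)s_1$ users of $\mathcal U_a$. Relabel the competitor so that this cluster is $\mathcal U'_a$, and do the same for items. A matched label $a$ is *intact* if

$$ps_2\sum_{b\text{ matched}}H^2(z_{ab},z'_{ab})\le\eta E_1.\tag{8}$$

Intact item labels are defined symmetrically. All other labels are *broken*. They form sets $B_1,B_2$ of sizes $u_1,u_2$.

A cell is intact if both its labels are. Let $\tilde{\mathbf z}$ equal $\mathbf z$ on intact cells and $\mathbf z'$ elsewhere. The *pattern* of the competitor is $(B_1,B_2,\sigma',\tau',\tilde{\mathbf z})$. The pattern of the truth is called *trivial*.

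The vectors $\phi(z)=(\sqrt{pQ_z(v)/2})_v$ satisfy $\|\phi(z)-\phi(z')\|^2=pH^2(z,z')$. By (8) and the triangle inequality,

$$ps_2\sum_bH^2(\tilde z_{ab},\tilde z_{a'b})\ge\big[\sqrt{D_1}-2\gamma\sqrt{E_1}\big]_+^2\ge D_1'\qquad(a\ne a'),\tag{9}$$

and likewise for columns.

Identify user $i$ with the pair $(\sigma(i),\sigma'(i))$. The user is

- a *stayer* if the labels are equal and intact;
- a *light mover* if they are different and both intact;
- a *heavy mover* if exactly one is broken;
- *scrambled* if both are broken.

Let $t_1$ and $r_1$ count the light and heavy movers. Let $V_1$ be the set of scrambled users, and put

$$w_1=\sum_{i\in V_1}\Big(1-\frac{|\mathcal U_{\sigma(i)}\cap\mathcal U'_{\sigma'(i)}|}{s_1}\Big).$$

For multisets $\mathcal X,\mathcal Y$ of pairs of user labels and of item labels, define the cost

$$\mathcal C(\mathcal X,\mathcal Y)=p\sum_{(a,a')\in\mathcal X}\ \sum_{(b,b')\in\mathcal Y}H^2(z_{ab},\tilde z_{a'b'}).$$

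Let $\widetilde{\mathcal C}$ be the cost of all users against all items.

### B. The probability of one pattern

Let $\mathcal A$ be the event that $z_{ab}$ is the unique most likely symbol in every true block $\mathcal U_a\times\mathcal I_b$. By the Chernoff bound, $\mathbb P(\mathcal A^c)\le k_1k_2|\mathcal Z|e^{-ps_1s_2h^*}\to0$.

**Lemma 2.** Fix a pattern. Let $R^*$ be the largest gain over the truth in the last sum of (2), among triples $(\sigma',\tau',\mathbf z'')$ with $\mathbf z''=\tilde{\mathbf z}$ outside the intact cells. For large $n$,

$$\mathbb E[\mathbf 1_{\mathcal A}e^{R^*/2}]\le2e^{-\widetilde{\mathcal C}}.$$

*Proof.* See Appendix B. ∎

**Lemma 3.** There is an event $\mathcal G_1$ of probability $1-o(1)$, depending only on the social graph, on which $\sigma$ is admissible. For every pattern, the gain $G_1=\sum_a(X_1(\mathcal U_a')-X_1(\mathcal U_a))$ satisfies

$$\mathbb E\big[\mathbf 1_{\mathcal G_1}\mathbf 1\{\sigma'\text{ admissible}\}e^{G_1/2}\big]\le\exp\big(-J_1'(t_1+r_1+w_1)+2u_1\rho_1\big).$$

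*Proof.* See Appendix C. ∎

On $\mathcal A$, a competitor with the trivial pattern and a wrong table scores strictly less than the truth. Markov's inequality and the independence of the three observations therefore bound the error probability by

$$o(1)+2\sum_{\text{nontrivial patterns}}e^{-\Phi},\qquad\Phi=\widetilde{\mathcal C}+\sum_{d=1,2}\big(J_d'(t_d+r_d+w_d)-2u_d\rho_d\big).\tag{10}$$

The trivial pattern has $\Phi=0$. It suffices to show that the sum over all patterns is $1+o(1)$.

### C. Separating users from items

Let $\Delta_1$ consist of $s_1$ copies of $(a,a)$ for each intact $a$. Let $P_1$ consist of $\Delta_1$, the heavy movers and the scrambled users. Put $\mathcal C_0=\mathcal C(P_1,P_2)$.

A *cover* $\Gamma_1$ consists of one copy of each intact $(a,a)$ and at most $2u_1$ further pairs, such that every label occurs as a first coordinate and as a second coordinate.

The multiset $P_1$ is a sum of $s_1$ covers. Indeed, the users are the edges of an $s_1$-regular bipartite multigraph on the labels, which splits into $s_1$ perfect matchings by König's theorem. From each matching, delete the stayers and light movers and add the intact diagonal.

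**Lemma 4.** Every pattern satisfies the following inequalities and their item counterparts:

$$\widetilde{\mathcal C}\ge(1-5\gamma)(\mathcal C_0+D_1't_1+D_2't_2),\tag{11}$$

$$\mathcal C_0\ge(1-\gamma)D_1'r_1+\mathcal C(V_1,P_2),\tag{12}$$

$$\mathcal C_0+J_1'(r_1+w_1)\ge\eta u_1s_1E_1/4.\tag{13}$$

*Proof.* Put $x_a=(\phi(z_{ab}))_{(b,b')\in P_2}$ and $y_a=(\phi(\tilde z_{ab'}))_{(b,b')\in P_2}$. A pair $(a,a')$ costs $\|x_a-y_{a'}\|^2$ against $P_2$. Every item label occurs at least $s_2$ times in each coordinate of $P_2$. By (9) and $\mathbf z\in\mathcal T$, squared distances within each of the families $\{x_a\}$ and $\{y_a\}$ are therefore at least $D_1'$.

A mover $(a,a')$ has an intact label $e\in\{a,a'\}$. The triangle inequality gives $\sqrt{D_1'}\le\|x_a-y_{a'}\|+\|x_e-y_e\|$, so

$$\|x_a-y_{a'}\|^2\ge(1-\gamma)D_1'-\gamma^{-1}\|x_e-y_e\|^2.$$

Each $e$ is used by at most $2\eta s_1$ movers. The subtracted terms thus total at most $2\gamma\,\mathcal C(\Delta_1,P_2)$.

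For heavy movers this proves (12), because $\mathcal C(\Delta_1,P_2)$ is a separate summand of $\mathcal C_0$. For the set $\mathcal L_1$ of light movers it gives $\mathcal C(\mathcal L_1,P_2)\ge(1-\gamma)D_1't_1-2\gamma\mathcal C_0$. The stayers supply at least a fraction $1-\eta$ of each pair in $\Delta_d$, and $\mathcal C(\Delta_1,\Delta_2)=0$. Hence

$$\widetilde{\mathcal C}\ge(1-\eta)\big(\mathcal C_0+\mathcal C(\mathcal L_1,P_2)+\mathcal C(P_1,\mathcal L_2)\big),$$

and (11) follows.

For (13), take a broken $a$. All users of $\mathcal U_a$ belong to $P_1$. If $a$ is unmatched, they contribute at least $\eta s_1$ to $r_1+w_1$, and

$$\sum_{i\in\mathcal U_a}\|x_a-y_{\sigma'(i)}\|^2\ge\frac1{2s_1}\sum_{i,i'\in\mathcal U_a}\|y_{\sigma'(i)}-y_{\sigma'(i')}\|^2\ge\frac{\eta s_1D_1'}2.$$

If $a$ is matched, then (8) fails and row $a$ of $\tilde{\mathbf z}$ is that of $\mathbf z'$. These users then contribute at least $(1-\eta)^2\eta s_1E_1$ to $\mathcal C_0$. Sum over $a$, using $D_1'+J_1'\ge E_1/2$. ∎

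For covers $\Gamma_1,\Gamma_2$, define

$$\Psi_1=\theta_1s_2\,\mathcal C(V_1,\Gamma_2)+(1-c)J_1'w_1,\qquad\Psi_3=\theta_3s_1s_2\,\mathcal C(\Gamma_1,\Gamma_2),$$

and define $\Psi_2$ symmetrically to $\Psi_1$.

Since $1-5\gamma\ge\theta_1+\theta_2+\theta_3+2c$, we can split the multiple of $\mathcal C_0$ in (11) into five shares. Apply (12) to the shares $\theta_1,\theta_2$. Apply (13) to each share $c$, together with a fraction $c$ of $J'_d(r_d+w_d)$. Finally, use (7) and average over the covers that make up $P_1$ and $P_2$. For some pair of covers this gives

$$\Phi\ge(1+\tfrac\epsilon2)(t_1\log n+t_2\log m)+\Psi_3+\sum_{d=1,2}\Big(r_d\log k_d+\Psi_d+\big(\tfrac{c\eta}4-2\zeta_d\big)u_ds_dE_d\Big).\tag{14}$$

Once $B_1,B_2,\Gamma_1,\Gamma_2$ and $\tilde{\mathbf z}$ are fixed, no term of (14) involves both $\sigma'$ and $\tau'$.

**Lemma 5.** Fix these objects, with $\tilde{\mathbf z}$ satisfying (9) and $u_1\ge1$, and fix $V_1$. The sum of $e^{-\Psi_1}$ over maps $\sigma':V_1\to B_1$ that use each label at most $s_1$ times is at most $\exp(O(u_1s_1+u_1\log k_1))$.

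*Proof.* Drop the subscript 1. Let $F=s_2\mathcal C(V,\Gamma_2)/D'$, with $F=\infty$ if $D'=0$. Let $F'$ count the $i\in V$ with $|\mathcal U_{\sigma(i)}\cap\mathcal U'_{\sigma'(i)}|<\gamma s$. Since $w\ge(1-\gamma)F'$, (7) gives $\Psi\ge\min(F,F')\log k$. It suffices to bound $\sum k^{-F'}$ and $\sum k^{-F}$.

For the first sum, give each broken true cluster a list of $\lceil1/\gamma\rceil$ labels, including every label assigned to at least $\gamma s$ of its users. A user whose label is not listed carries a factor $1/k$. Summing over the lists,

$$\sum k^{-F'}\le k^{u\lceil1/\gamma\rceil}(\lceil1/\gamma\rceil+1)^{us}.$$

For the second, assume $D'>0$. Define $x_a,y_a$ as in Lemma 4, with $s_2$ copies of $\Gamma_2$ in place of $P_2$. Both families again have squared distances at least $D'$. With the Gaussian kernel $\mathcal K(x,y)=k^{-\|x-y\|^2/D'}$, we have $k^{-F}=\prod_{i\in V}\mathcal K(x_{\sigma(i)},y_{\sigma'(i)})$.

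Fix the numbers $n_a\le s$ of users receiving each label $a\in B$. Let $\mathbf x$ list the vectors $x_{\sigma(i)}$ for $i\in V$, and let $\mathbf y$ list each $y_a$ exactly $n_a$ times. The corresponding part of the sum equals $\operatorname{per}\mathcal K(\mathbf x,\mathbf y)/\prod_an_a!$. As $\mathcal K$ is positive semidefinite,

$$\big(\operatorname{per}\mathcal K(\mathbf x,\mathbf y)\big)^2\le\operatorname{per}\mathcal K(\mathbf x,\mathbf x)\,\operatorname{per}\mathcal K(\mathbf y,\mathbf y).$$

This is the inequality of [17]. It is Cauchy–Schwarz for the symmetrized tensor products of the kernel's feature vectors.

Each row of either matrix on the right has at most $s$ entries equal to 1, and at most $ks$ other entries, each at most $1/k$. A permanent of a nonnegative matrix is at most the product of its row sums. This part of the sum is therefore at most

$$2^{|V|}\prod_a\frac{s^{n_a}}{n_a!}\le(2e)^{us}.$$

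There are at most $(s+1)^u$ choices of $(n_a)$. ∎

### D. The overall success probability

We sum the bound (14), starting with $\sigma'$. It is specified in four steps.

1. Choose the heavy movers leaving broken clusters, and their new labels. With weight $1/k_1$ per mover, the total is at most $2^{u_1s_1}$. This determines $V_1$.
2. For each broken label, choose the heavy movers that receive it. The total weight is at most $(1+1/k_1)^{nu_1}\le e^{u_1s_1}$.
3. Label $V_1$, using Lemma 5.
4. Choose the $t_1$ light movers. Balance determines the multiset of their new labels, so there are at most $\binom n{t_1}t_1!\le n^{t_1}$ possibilities. The total weight is at most $\sum_{t\ge0}n^{-\epsilon t/2}=1+o(1)$.

The first three factors equal 1 when $u_1=0$. Since $s_1,E_1\to\infty$ and $\log k_1\le E_1$, the product is at most $(1+o(1))e^{o(u_1s_1E_1)}$. The sum over $\tau'$ is bounded in the same way.

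Next we sum over $\tilde{\mathbf z}$, which has at most $u_1k_2+u_2k_1$ free cells. In $\Psi_3$, every cell is compared with at least one fixed cell of $\mathbf z$. Since $e^{-\theta_3ps_1s_2h}=o(1/W)$, (6) gives

$$\sum_{\tilde{\mathbf z}}e^{-\Psi_3}\le\big(1+|\mathcal Z|e^{-\theta_3ps_1s_2h}\big)^{u_1k_2+u_2k_1}=e^{o(u_1s_1E_1+u_2s_2E_2)}.$$

Finally, $(B_d,\Gamma_d)$ can be chosen in at most $k_d^{5u_d}=e^{o(u_ds_dE_d)}$ ways. All these estimates are uniform in $u_1,u_2$ and the truth. Therefore

$$\sum_{\text{patterns}}e^{-\Phi}\le(1+o(1))\sum_{u_1,u_2\ge0}e^{-(c\eta/4-o(1))(u_1s_1E_1+u_2s_2E_2)}=1+o(1).$$

By (10), Theorem 1 follows. ∎

## VI. Proof of Theorem 2

We describe the user side and drop its subscript. Let $\Pi=s^{-1}\sum_a\mathbf 1_{\mathcal U_a}\mathbf 1_{\mathcal U_a}^\top$.

**Analysis of Stage 1.** With many clusters, a small overall error rate could hide the loss of an entire cluster. The following deterministic lemma rules this out.

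**Lemma 6.** If $\|\widehat\Pi-\Pi\|\le\varepsilon\le1/400$, then Stage 1 does not fail. After relabeling, $|\mathcal U_a^{(0)}\cap\mathcal U_a|\ge(1-16\varepsilon^2)s$ for every $a$.

*Proof.* See Appendix D. ∎

We use the following bound [18, Cor. 3.12 and Rem. 3.13]. If $Y$ is a symmetric $n\times n$ matrix with independent centered entries bounded by 1, then, for a universal constant $C$,

$$\mathbb P\Big(\|Y\|\ge C\max_i\big(\textstyle\sum_j\mathbb EY_{ij}^2\big)^{1/2}+x\Big)\le ne^{-x^2/C}.$$

Since $\varrho^2\mathrm{SNR}\to\infty$, with probability $1-o(1)$,

$$\|A^{\rm a}-\mathbb EA^{\rm a}\|=o(\varrho s(\alpha-\beta)).\tag{15}$$

Now $\mathbb EA^{\rm a}=\varrho(s(\alpha-\beta)\Pi+\beta\mathbf 1\mathbf 1^\top-\alpha I)$ has leading $k$-dimensional projector $\Pi$, with eigengap $\varrho s(\alpha-\beta)$. The Davis–Kahan theorem gives $\|\widehat\Pi-\Pi\|=o(1)$. By Lemma 6, every cluster is recovered up to $o(s)$ users.

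Also, with probability $1-o(1)$, every user has only $o(s+\log n)$ part-a pairs into each true cluster. To see this, apply $\mathbb P(\mathrm{Bin}(s,\varrho)\ge x)\le(e\varrho s/x)^x$ with $x=(s+\log n)/\sqrt{\log(1/\varrho)}$ and take a union bound.

We condition on the splits and part-a edges of both graphs, assuming these events. The remaining data keep their original laws.

**Analysis of Stage 2.** Misplaced users bias $\bar\alpha$ and $\bar\beta$ by $o(\alpha-\beta)$. The noise in each is at most $2\|A^{\rm a}-\mathbb EA^{\rm a}\|/(\varrho(s-1))$. By (15) and $\alpha-\tilde\beta\ge(1-\kappa)(\alpha-\beta)$,

$$|\hat\alpha-\alpha|+|\hat\beta-\tilde\beta|=o(\alpha-\tilde\beta).\tag{16}$$

We have $\ell(\alpha,\tilde\beta)=-2\log\cos\int_{\tilde\beta}^\alpha(4q(1-q))^{-1/2}dq$, and the integrand varies by a bounded factor on and near this interval. Hence $\hat\ell:=\ell(\hat\alpha,\hat\beta)=(1+o(1))\ell(\alpha,\tilde\beta)$. Lemma 1 gives $s\hat\ell\ge(1-\epsilon/20-o(1))J$.

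In each estimated block, all but $o(s_1s_2)$ entries have the right nominal value. In the Chernoff bound for a wrong symbol, these entries contribute at most $e^{-ph^*}$ each, and the others $e^{O(p)}$. By (5),

$$\mathbb P(\hat{\mathbf z}\ne\mathbf z)\le k_1k_2|\mathcal Z|e^{-(h^*-o(1))ps_1s_2}\to0.$$

It is therefore enough to analyze the scores with $\mathbf z$ in place of $\hat{\mathbf z}$, without further conditioning.

**Analysis of Stages 3 and 4.** Suppose a balanced $\sigma'\ne\sigma$ scores at least as much as $\sigma$. The arcs $\sigma(i)\to\sigma'(i)$ of the moved users decompose into simple cycles, one of which has nonnegative gain. There are at most $n^t$ cycles of length $t$. We bound the log moment generating function of a cycle's gain at $1/2$.

Take a user of the cycle who moves from $a$ to $a'$. Select equally many part-b pairs joining this user to off-cycle users of $\mathcal U_a\cap\mathcal U_a^{(0)}$ and of $\mathcal U_{a'}\cap\mathcal U_{a'}^{(0)}$. At least $s-o(s+\log n)$ pairs of each kind are available, and each appears once in the gain. By Lemma 1 for $(\hat\alpha,\hat\beta)$, (16) and $\beta\le\tilde\beta$, one pair of each kind together contribute at most $-(1-o(1))\hat\ell$.

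The remaining $t\cdot o(s+\log n)$ pairs have total coefficients in $[-1,1]$. By Lemma 1 they contribute $O(\hat\ell)$ each. As $\hat\ell\le\log2$ and $s\hat\ell=O(J)$, their total is $t\cdot o(E)$.

An item cluster $b$ with $z_{ab}=z_{a'b}$ contributes zero. Any other contributes at most $-(1-o(1))ps_2H^2(z_{ab},z_{a'b})$, because it has $o(s_2)$ misplaced items and $H^2\ge h$.

The cycle thus has nonnegative gain with probability at most

$$e^{-t(1-\epsilon/20-o(1))E}\le n^{-(1+\epsilon/2)t}.$$

Summing over cycles gives $o(1)$. The item side is identical. ∎

**Remark 2 (Unknown $Q$).** The algorithm does not need $Q$ if each symbol that occurs in the table fills at least a fixed fraction of it, as is automatic for fixed $k_1,k_2$.

Let $\bar N$ be the average number of observed ratings per block. Keep the symbols that are the empirical mode of at least a fraction $\bar N^{-1/4}$ of the estimated blocks. Let $\widehat Q_z$ average the empirical laws of the blocks with mode $z$.

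By Chebyshev's inequality, a block's empirical law is within $o(1)$ of $Q_{z_{ab}}$ except with probability $O((ps_1s_2)^{-1/2})$. By Markov's inequality, with probability $1-o(1)$ exactly the occurring symbols are kept and $\widehat Q_z=Q_z+o(1)$. Each estimated log-likelihood ratio between distinct symbols is then at most the true one plus a deterministic $o(1)$. This changes each per-entry exponent above by $o(p)$.

## VII. Proofs of the lower bounds

Let $g(z,z')=\sum_v\sqrt{Q_z(v)Q_{z'}(v)}\log(Q_{z'}(v)/Q_z(v))$. This function is antisymmetric, and it vanishes for the symmetric noise of Remark 1.

**Lemma 7.** Suppose $\delta_1m=\omega(\log n)$ and $E_1\le(1-\epsilon)\log n$. Let $\mathbf z\in\mathcal T$ have a set $\mathcal P$ of $k_1^2n^{-o(1)}$ pairs of rows on which, uniformly,

$$\sum_bH^2(z_{ab},z_{a'b})=(1+o(1))\delta_1k_2,\qquad\sum_bg(z_{ab},z_{a'b})=o(\delta_1k_2).\tag{17}$$

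Then every estimator has $P_{\rm err}\to1$.

*Proof.* Extra samples can be discarded, so we may increase $p$ until $E_1=(1-\epsilon/2)\log n$. Then $p=o(1)$ and $D_1=\Theta(\log n)$. Reveal $\tau$ and $\mathbf z$, and take $\sigma$ uniformly among balanced labelings. Distinct $\sigma$ give distinct nominal matrices, and maximum likelihood is optimal. It suffices to find, with probability $1-o(1)$, a swap of two users that strictly increases the likelihood.

Mark $\nu=\lceil s_1/\log^2n\rceil$ users in each cluster. Take a marked $i\in\mathcal U_a$ and $\{a,a'\}\in\mathcal P$. Let $Y_{ia'}$ be the log-likelihood ratio of label $a'$ to label $a$, based on the ratings of $i$ and its pairs with unmarked users. Variables belonging to different marked users are independent.

Write $\psi(t)=\log\mathbb Ee^{tY_{ia'}}$. With $f$ as in Appendix A,

$$\psi(t)=(s_1-\nu)\big(f(t)+f(1-t)\big)+s_2\sum_b\log\Big(1-p+p\sum_vQ_{z_{ab}}(v)^{1-t}Q_{z_{a'b}}(v)^t\Big).$$

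By (17), $\psi(\frac12)=-(1-\epsilon/2+o(1))\log n$ and $\psi'(\frac12)=o(\log n)$. On $[\frac12,\frac34]$, the ratings contribute $\Theta(D_1)$ to $\psi''$. The graph contributes between $0$ and $64J_1$, by Lemma 1. Thus $\psi''=\Theta(\log n)$ there.

Take $t=\frac12+x$ for a small constant $x>0$, so that $\psi'(t)=\Theta(x\log n)$. Under the law tilted by $e^{tY_{ia'}}$, Chebyshev's inequality gives $1\le Y_{ia'}\le2\psi'(t)$ with probability at least $1/2$. Also $\psi(t)\ge\psi(\frac12)-o(\log n)$ by convexity. For small $x$,

$$\mathbb P(Y_{ia'}\ge1)\ge\tfrac12e^{\psi(t)-2\psi'(t)}\ge\pi:=n^{-1+\epsilon/4}.$$

Using independent coins, thin these events to events $\mathcal E_{ia'}$ of probability exactly $\pi$. There are $N=|\mathcal P|\nu^2=n^{2-o(1)}$ marked pairs $\{i,i'\}$ whose labels form a pair in $\mathcal P$. Let $Z$ count those for which both $\mathcal E_{i\sigma(i')}$ and $\mathcal E_{i'\sigma(i)}$ occur. Two pairs sharing one user both succeed with probability at most $\pi^3$. Hence

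$$\mathbb EZ=N\pi^2\to\infty,\qquad\operatorname{Var}Z\le\mathbb EZ+2nN\pi^3=o((\mathbb EZ)^2).$$

A successful pair therefore exists with probability $1-o(1)$. Take the first one.

The log-likelihood ratio of its swap is at least $2+Y'$, where $Y'$ comes from $4(\nu-1)$ pairs of marked users. These pairs played no part in the selection, so

$$\mathbb E(e^{Y'/2}-1)^2=2-2e^{-2(\nu-1)\ell(\alpha_1,\beta_1)}\le4J_1/\log^2n\to0.$$

Thus $Y'\to0$ in probability. ∎

**Proof of Theorem 3.** By passing to subsequences, we may assume that one fixed term attains $T(-\epsilon)$. By (3), $k_1,k_2\to\infty$, and there is a fixed positive law $\mu^*$ with $\delta(\mu^*)>\limsup\max(\delta_1,\delta_2)$.

*User and item terms.* Let $\xi\to0$ with $\xi^2\delta_1k_2=\omega(\log k_1)$. By continuity, choose $\mu$ with $\delta(\mu)=(1+\xi)\delta_1$. Draw the cells independently, using $\mu$ in the first $\lceil k_1/\log k_1\rceil$ rows and $\mu^*$ elsewhere.

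Since $H^2$ is a squared Euclidean distance, its mean under $\mu\otimes\mu^*$ is at least $(\delta(\mu)+\delta(\mu^*))/2$. Every pair of rows therefore has expected distance at least $(1+\xi)\delta_1k_2$. Every pair of columns has expected distance at least $(1-o(1))\delta(\mu^*)k_1$. Under $\mu\otimes\mu$, the bounded function $g$ has mean zero and variance $O(\delta_1)$.

By Bernstein's inequality and (3), with probability $1-o(1)$ the table lies in $\mathcal T$ and all pairs of $\mu$-rows satisfy (17). Lemma 7 applies. The item term is symmetric.

*Table term.* Increase $p$ until $ps_1s_2h^*=(1-\epsilon)\log(k_1k_2)$. By (4), $p=o(1)$. Reveal $\sigma,\tau$ and draw all cells independently from $\mu^*$. As above, the table lies in $\mathcal T$ with probability $1-o(1)$.

Let $P,P'$ be the laws of one block under two symbols attaining $h^*$. The minimum over $t\in[0,1]$ of $\log\sum P^{1-t}P'^t$ is $-(1+o(1))ps_1s_2h^*$. Under the minimizing tilt, $\log(P'/P)$ has mean zero and variance $O(ps_1s_2)$. Since $\min(P,P')\ge P^{1-t}P'^te^{-|\log(P'/P)|}$, Chebyshev's inequality gives

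$$\sum\min(P,P')\ge(k_1k_2)^{-1+\epsilon-o(1)}.$$

The Bayes error in each cell is at least a constant times this quantity. The $k_1k_2$ cells are independent, so the optimal probability of getting all of them right tends to zero. ∎

**Proof of Corollary 1.** By Theorems 1 and 3, it suffices to show that $T_{\rm joint}(\epsilon/3)\le T(\epsilon)$ for large $n$. Define $p$ by $mnp=T(\epsilon)$, and let $E=\min(E_1,E_2)$. By (5), (6) and the assumption on $W$,

$$(1-o(1))\log(k_1k_2)\le\frac E{1+\epsilon}+\log E.$$

For $0\le x\le E_d$ we have $[x-J_d]_+/D_d\le x/E_d$. The last summand of $T_{\rm joint}$ is $o(T(\epsilon))$. Therefore

$$\frac{T_{\rm joint}(\epsilon/3)}{T(\epsilon)}\le\frac{(1+\epsilon/3)^2}{1+\epsilon}+o(1)<1.\qquad∎$$

**Proof of Theorem 4.** Write $\delta=\delta_1$ and $b=\chi_1+\chi_2-j_1-j_2$. The hypotheses imply $j_d<\chi_d$. The table terms are $O(k_1k_2\log n)=o(n\log n/\delta)$. Hence

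$$T_{\rm joint}(0)\sim\frac{b\,n\log n}\delta,\qquad T(0)\sim\frac{(1-\min(j_1,j_2))\,n\log n}\delta.$$

Let $(z,z')$ attain $c_Q$. Set each cell independently to $z'$ with probability $q=(1+\xi)\delta/(2H^2(z,z'))$, and to $z$ otherwise, where $\xi\to0$ slowly. Both $\delta k_1$ and $\delta k_2$ grow polynomially. By the Chernoff bound, some outcome lies in $\mathcal T$ and has $(1+o(1))qk_1k_2$ cells equal to $z'$. Fix it, and take $\sigma,\tau$ uniformly at random.

Let $\mathbb P_0$ be the law in which all nominal ratings are $z$ and all edge probabilities in graph $d$ are $\beta_d$. Since $\alpha_d/\beta_d\to1$, the function $f''$ of Appendix A is constant on $[0,1]$ up to a factor $1+o(1)$. By (18), the log-likelihood ratio of an in-cluster pair has mean $(2+o(1))\ell(\alpha_d,\beta_d)$ and variance $O(\ell(\alpha_d,\beta_d))$.

Under $\mathbb P_{\sigma,\tau}$, the variable $\Lambda=\log(d\mathbb P_{\sigma,\tau}/d\mathbb P_0)$ therefore has variance $O(n\log n)$ and mean

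$$(1+o(1))\big(n^2p\delta/c_Q+nJ_1+nJ_2\big)\le(\chi_1+\chi_2-\epsilon b+o(1))\,n\log n.$$

There are at least $(k_1k_2/e^2)^n$ pairs $(\sigma,\tau)$, and at most $k_1!\,k_2!=e^{o(n)}$ of them give any one nominal matrix. With $x=(\chi_1+\chi_2-\epsilon b/2)n\log n$, the average success probability of any estimator is at most

$$\max_{\sigma,\tau}\mathbb P_{\sigma,\tau}(\Lambda>x)+\frac{k_1!\,k_2!\,e^x}{(k_1k_2/e^2)^n}\to0.$$

Finally, take $Q_z=(\frac{1-y}2,\frac{1-y}2,y)$ and $Q_{z'}=(\frac12,\frac12,0)$. Then

$$\frac{2H^2(z,z')}{\mathrm{KL}(Q_{z'}\|Q_z)}=\frac{2(1-\sqrt{1-y})}{-\log(1-y)}\to1\qquad(y\to0).$$

For fixed $y<1/3$, an arbitrarily small perturbation makes both laws positive, with modes at the first and second symbols. The ratio is continuous under this perturbation. The third law can be any positive law with its mode at the third symbol. ∎

## Appendix A. Proof of Lemma 1

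Let $f(t)=\log(\alpha^t\beta^{1-t}+(1-\alpha)^t(1-\beta)^{1-t})$. Then $f(0)=f(1)=0$, $f(\frac12)=-\ell/2$, and

$$M_\beta(x)=f(x)-xf'(1),\qquad M_\alpha(x)=f(1+x)-xf'(1).$$

Also $f''(t)=\lambda^2q_t(1-q_t)$, where $\operatorname{logit}q_t=\operatorname{logit}\beta+t\lambda$. Since $q_1=\alpha\le1/2$, $f''$ is nondecreasing for $t\le1$. Integration by parts gives

$$\ell=\int_0^1\min(t,1-t)f''(t)\,dt,\qquad f'(1)=\int_0^1tf''(t)\,dt.\tag{18}$$

1. The first two claims are now immediate. The function $t-2\min(t,1-t)$ has integral zero and changes sign once, from negative to positive. Hence $f'(1)\ge2\ell$. Moreover, $\ell\ge f''(\frac34)\int_{3/4}^1(1-t)\,dt=f''(\frac34)/32$.

2. The case $\alpha=\beta$ is trivial. Otherwise $|(\log f'')'|\le\lambda\le\log(2/\kappa)$, so $f''=O(\ell)$ on $[0,2]$. Taylor's theorem bounds $M_\alpha$. For the other bound, use $|\partial_qM_q(x)|\le e^\lambda-1=O(\lambda)$ and $\lambda(\alpha-\beta)=\int_0^1f''=O(\ell)$.

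3. Put $F(x)=-2\log\cos x$ and $\vartheta=\arcsin\sqrt\alpha\le\pi/4$. Then $\ell=F(\vartheta-\arcsin\sqrt\beta)$, which gives the upper bound. By convexity, $\arcsin\sqrt{\kappa\alpha}\le\sqrt\kappa\,\vartheta$. Also $\vartheta F'(\vartheta)\le(8/\pi)\vartheta^2\le3F(\vartheta)$. Since $F$ is convex,

$$\ell(\alpha,\kappa\alpha)\ge F((1-\sqrt\kappa)\vartheta)\ge(1-3\sqrt\kappa)F(\vartheta)\ge(1-3\sqrt\kappa)\ell.\qquad∎$$

## Appendix B. Proof of Lemma 2

Let $\widetilde R$ be the gain for $\tilde{\mathbf z}$. For a permitted table $\mathbf z''$, let $\mathcal F$ be the set of intact cells where it differs from $\mathbf z$. For $e=(a,b)\in\mathcal F$, put $S_e=\mathcal U_a\times\mathcal I_b$ and $S_e'=\mathcal U_a'\times\mathcal I_b'$. Let $Y_e(S)$ sum $\log(Q_{z''_e}/Q_{z_e})$ over the observed entries of $S$. Let $t_e$ be the maximizing parameter for $(z_e,z''_e)$ in the definition of $h^*$.

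If $\mathbf z''$ attains $R^*$, then $R^*=\widetilde R+\sum_eY_e(S_e')$ and each $Y_e(S'_e)\ge0$. On $\mathcal A$, each $Y_e(S_e)\le0$. Hence

$$\frac{R^*}2\le\frac{\widetilde R}2+\sum_{e\in\mathcal F}\Big(\big(\tfrac12+t_e\big)Y_e(S_e')-\tfrac12Y_e(S_e)\Big).$$

For fixed $\mathbf z''$, the right side is a sum of independent terms, one for each matrix entry. There are three cases.

- An entry outside all $S_e\cup S'_e$ has exponential moment $1-pH^2\le e^{-pH^2}$, where $pH^2$ is its contribution to $\widetilde{\mathcal C}$.
- An entry of $S_e\cap S_e'$ contributes nothing to $\widetilde{\mathcal C}$ and has exponential moment at most $e^{-ph^*}$. There are at least $(1-2\eta)s_1s_2$ of these for each $e$.
- At most $4\eta s_1s_2|\mathcal F|$ entries remain. Their terms are bounded and vanish on erasure, so each has exponential moment at most $e^{-pH^2+O(p)}$.

The implied constants depend only on $Q$. Summing over $\mathbf z''$ gives

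$$\mathbb E[\mathbf 1_{\mathcal A}e^{R^*/2}]\le e^{-\widetilde{\mathcal C}}\Big(1+|\mathcal Z|e^{-(h^*-O(\eta))ps_1s_2}\Big)^{k_1k_2}.$$

For small $\eta$, the last factor tends to 1, by (5) and $ps_1s_2\to\infty$. ∎

## Appendix C. Proof of Lemma 3

Drop the subscript 1, and put $\tilde\ell=\ell(\alpha,\tilde\beta)$. Let $\mathcal G$ be the event that $|X(S)|\le\rho/10$ for every subset $S$ of every true cluster. By Lemma 1 and the Chernoff bound with parameter $\zeta/(20K)$,

$$\mathbb P(\mathcal G^c)\le2k2^s\exp\big(-\zeta^2sE/(400K)\big)\to0.$$

On $\mathcal G$, the labeling $\sigma$ is admissible.

Let $S_1,S_2,\dots$ be disjoint subsets of one true cluster, with union $S$. Let $S'$ be the union of a random subfamily that includes each set independently with probability $1/2$. Then $\sum_lX(S_l)=4\mathbb E_{S'}X(S')-X(S)$. Applying this to the positive and the negative terms separately gives, on $\mathcal G$,

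$$\sum_l|X(S_l)|\le\rho.\tag{19}$$

If $\mathcal G$ holds and $\sigma'$ is admissible, then

$$\frac G2\le\frac12\sum_{a\notin B}\big(X(\mathcal U_a')-X(\mathcal U_a)\big)+\sum_{a\in B}X(\mathcal U_a')+u\rho.$$

By (19), pairs inside broken true clusters contribute at most $u\rho$ to these sums. The other pairs are independent. We bound their log exponential moments by Lemma 1 for $(\alpha,\tilde\beta)$. This is valid because pairs across true clusters have nonnegative coefficients and $\beta\le\tilde\beta$.

For an intact $a$, let $d_a\le\eta s$ be the number of users leaving it, which equals the number arriving. There are $d_a(s-d_a)$ stayer–leaver pairs, with coefficient $-\frac12$, and as many stayer–arrival pairs, with coefficient $\frac12$. At most $d_a^2$ pairs join two leavers, with coefficients in $[-\frac12,\frac12]$. Together these contribute at most

$$-\tilde\ell d_a(s-d_a)+K\tilde\ell d_a^2\le-(1-(K+1)\eta)s\tilde\ell d_a.$$

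By balance, exactly half of the heavy movers leave intact clusters, so $\sum_ad_a=t+r/2$.

A pair across true clusters that lies inside a broken $\mathcal U'_a$ has coefficient 1 and contributes at most $-2\tilde\ell$. The number of these pairs is

$$\frac12\sum_{i:\,\sigma'(i)\in B}\big(s-|\mathcal U_{\sigma(i)}\cap\mathcal U'_{\sigma'(i)}|\big)\ge\frac s2\Big(\frac{(1-\eta)r}2+w\Big).$$

Every remaining pair contributes at most zero. Adding the contributions and using $s\tilde\ell\ge(1-c)J$ proves the lemma. ∎

## Appendix D. Proof of Lemma 6

Suppose that the coordinates of $x^0$ on a set $U$ of size $s$ exceed all its other coordinates by at least $d$. Pairing wrongly included with wrongly excluded coordinates shows that

$$|\operatorname{top}(x)\setminus U|\le2\|x-x^0\|^2/d^2.\tag{20}$$

If $|S|=s$, then $\mathbf 1_S^\top\Pi\mathbf 1_S/s=\sum_a(|S\cap\mathcal U_a|/s)^2$. A set with $\mathbf 1_S^\top\widehat\Pi\mathbf 1_S\ge0.8s$ therefore shares at least $3s/4$ users with one cluster. By (20) with $x^0=\Pi\mathbf 1_S$, its set $S^+$ misses at most $8\varepsilon^2s$ users of that cluster. The intersection test in Step 3 accepts $S^+$ exactly when this cluster is new. Conversely, a set sharing $0.95s$ users with a cluster satisfies $\mathbf 1_S^\top\widehat\Pi\mathbf 1_S\ge0.8s$.

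Suppose inductively that $|S_a\setminus\mathcal U_a|\le8\varepsilon^2s$ for $a\le f$. The true partition is feasible in Step 1, so $|R_a\cap\mathcal U_a|\ge(1-16\varepsilon^2)s$ for $a\le f$. This is the conclusion when $f=k$.

Let $f<k$. The matrix with columns $\mathbf 1_{R_a}-\mathbf 1_{\mathcal U_a}$, $a\le f$, has absolute column sums at most $32\varepsilon^2s$ and absolute row sums at most 2. Its norm is at most $8\varepsilon\sqrt s$. The matrix approximated in Step 2 is thus within $17\varepsilon$ of $\Pi'=s^{-1}\sum_{a>f}\mathbf 1_{\mathcal U_a}\mathbf 1_{\mathcal U_a}^\top$. Hence

$$\|\Pi^\sharp-\Pi'\|_F^2\le2(k-f)(34\varepsilon)^2.$$

Some user $i$ in a remaining cluster then has $\|(\Pi^\sharp-\Pi')e_i\|^2\le2312\varepsilon^2/s$. By (20), $\operatorname{top}(\Pi^\sharp e_i)$ misses at most $4624\varepsilon^2s<0.05s$ users of that cluster. Step 3 therefore accepts some set, and every accepted set continues the induction. ∎
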